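\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ImD}{\mathit{ImD}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\liptest}{\mathbf{Liptest}}

\title{\textbf{A Short Proof for Lipschitz Testing over Product Distributions,
with an Application to Data Privacy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checking that an algorithm is differentially private on typical data sets reduces to testing
the Lipschitz property under the distribution that generates the data. Dixit, Jha and Thakurta
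gave the first such tester for product distributions on the hypercube $\{0,1\}^d$. We give a
short, self-contained proof of their theorem, in the stronger form later obtained by
Chakrabarty, Dixit, Jha and Seshadhri: $O(d/\epsilon)$ queries suffice for every real-valued
function and every product distribution.

The earlier proofs either repair the function one dimension at a time or analyze alternating
paths in maximum-weight matchings. Ours takes the Lipschitz function that best fits the input
under a convex loss and perturbs it in one explicit direction. The theorem follows because the
perturbation cannot improve the fit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a hospital stores one sensitive bit about each of $d$ patients, and that an outside
analyst supplies a randomized program $\A$ to be run on these bits. Before releasing the
output, the hospital would like evidence that $\A$ is differentially private \cite{DMNS06}. It
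cannot examine all $2^d$ possible data sets, but it may have a model of which ones are likely.

\paragraph{Privacy testing}
Dixit, Jha and Thakurta \cite{DJT12} treated this as a problem in property testing.
Differential privacy says that the logarithm of each output probability, suitably scaled, is a
Lipschitz function of the data set. A Lipschitz tester can therefore detect any program whose
privacy fails on a substantial part of the data distribution. If the patients' bits are
independent, the tester has to measure distance under a product distribution.

\paragraph{Testing the Lipschitz property under a product distribution}
The main theorem of \cite{DJT12} (Theorem~4.1 there) provides such a tester. For
$\delta\in(0,1]$ and $\epsilon>d^2\delta$, it tests functions $f:\{0,1\}^d\to\delta\mathbb{Z}$
non-adaptively, with one-sided error $\omega$, in time $O(B)$, where
\begin{equation}\label{eq:B}
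B=\frac{d\cdot\min\{d,\ImD(f)\}}{\delta\,(\epsilon-d^2\delta)}\,\ln\frac2\omega
\qquad\text{and}\qquad \ImD(f)=\max f-\min f .
\end{equation}
The tester looks for \emph{violated} edges of the hypercube, those along which $f$ changes by
more than $1$. The difficulty is to show that a function with few violated edges is close to a
Lipschitz function.

We prove this by a single perturbation. Let $g$ be the Lipschitz function that best fits $f$
under a smoothed $L_1$ loss. Flatten $g$ slightly along every edge where its slope is exactly
$1$, and use the resulting slack to move every value towards $f$. The second move gains in
proportion to the mass of the points where $g$ is not close to $f$. The first move can lose only
on edges where $f$ is steeper than $g$, and these edges are violated. Since $g$ is optimal, the
gain is at most the loss. This is the inequality we need.

\subsection{Related Work}
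\label{sec:related}

Jha and Raskhodnikova \cite{JR11} introduced Lipschitz testing. Under the uniform distribution,
they repair the function one dimension at a time and study the effect of each repair on
two-dimensional faces, following the monotonicity analysis of \cite{GGLRS00}. The proof in
\cite{DJT12} (see also the conference version \cite{DJRT13}) adapts this to product
distributions. It needs an asymmetric repair operator, a violation score, a case analysis on
faces, and control of rounding errors.

Chakrabarty and Seshadhri \cite{CS13} obtained $O(d/\epsilon)$ queries for the uniform
distribution, using alternating paths. The work closest to ours, and the simplest previous route
we know to this bound for product distributions, is that of Chakrabarty, Dixit, Jha and Seshadhri
\cite{CDJS15}. They prove a structure theorem for maximum-weight matchings of violated pairs,
again by alternating paths. They then compare a sequence of $d+1$ such matchings, and reduce
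product distributions to the uniform one by blowing up the domain into a larger hypergrid with a
new quasimetric. Their theorem is more general than ours, covering hypergrids and all
bounded-derivative properties. The query bounds below are due to them; our contribution is the proof.

Several of our ingredients have precedents. Our flattening step moves the two ends of an edge
in the same proportions as the operator of \cite{DJT12}, and we check it on a face, as in
\cite{GGLRS00,JR11}. The best $L_1$ fit and its tight constraints are used in \cite{BRY14,Dix14}
to express the $L_1$ distance as the weight of a matching. Our loss function is Huber's
\cite{Hub64}. Comparing a constrained minimizer with a smoothed copy of itself is a classical
device for variational inequalities \cite{BS68}. Ferreira Pinto \cite{Fer24} uses other analytic
methods for $L_2$ monotonicity testing on $[0,1]^d$. We are not aware of an earlier use of the
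argument given here.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A direct proof of the edge inequality:} We bound the distance to the Lipschitz
property by the weight of the violated edges (Lemma~\ref{lem:main}). The entire proof is in
Section~\ref{sec:proof}. It uses no matchings, induction on the dimension, rounding, or reduction
to the uniform distribution.
\item \textbf{The testing theorem at full strength:} The inequality gives an
$O(\frac d\epsilon\ln\frac2\omega)$-time tester for all real-valued functions
(Theorem~\ref{thm:main}). This implies the theorem of \cite{DJT12} and its real-valued corollary
(Corollary~\ref{cor:djt}), as well as the resulting privacy tester (Section~\ref{sec:inst}).
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:privacy} recalls the reduction
from privacy testing. Section~\ref{sec:cube}, which does not depend on that reduction, contains
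the main result and its proof. Section~\ref{sec:inst} combines the two, and
Section~\ref{sec:disc} lists some questions.

\section{Preliminaries}
\label{sec:prelim}

A data set is a point of $\T=\{0,1\}^d$, drawn from a distribution $\Pi$. We write $d_H$ for the
Hamming distance and $x^i$ for $x$ with its $i$-th bit flipped. The points $x$ and $x^i$ are
\emph{neighbors}, and $\{x,x^i\}$ is an \emph{edge}. Expectations are with respect to $\Pi$.

\subsection{Differential Privacy and Its Generalization}

\begin{definition}[\cite{DMNS06,BBGLT11,DJT12}]
Let $\A$ be a randomized algorithm with a finite output set $\Gamma$, and let
$\mu_o(x)=\Pr[\A(x)=o]$. We call $\A$ \emph{$\alpha$-differentially private} if
$\mu_o(x)\le e^\alpha\mu_o(y)$ for all $o\in\Gamma$ and all neighbors $x,y$. We call it
\emph{$(\alpha,0,\beta)$-generalized differentially private (GDP)} if this holds for all
neighbors outside some set $W$ with $\Pi(W)\le\beta$.
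\end{definition}

\subsection{Lipschitz Property Testing}

A function $f:\T\to\R$ is \emph{$\theta$-Lipschitz on} $S\subseteq\T$ if
$|f(x)-f(y)|\le\theta\,d_H(x,y)$ for all $x,y\in S$. We omit $\theta$ when it is $1$ and $S$ when
it is $\T$. Let $V(f)$ be the set of violated edges, that is, edges $\{x,y\}$ with
$|f(x)-f(y)|>1$. Summing along shortest paths shows that $f$ is Lipschitz exactly when $V(f)$ is
empty.

Let $\dist(f)$ be the minimum of $\Pr_{x\sim\Pi}[f(x)\ne h(x)]$ over Lipschitz functions $h$. We
say that $f$ is \emph{$\epsilon$-far} from Lipschitz if $\dist(f)\ge\epsilon$. If $f$ is Lipschitz
on a nonempty set $S$, then $h(x)=\min_{y\in S}\,(f(y)+d_H(x,y))$ is Lipschitz and equals $f$ on
$S$ \cite{McS34}. Hence
\begin{equation}\label{eq:ext}
\dist(f)=\min\{\Pi(W): f\text{ is Lipschitz on }\T\setminus W\}.
\end{equation}

\begin{definition}
A \emph{$\theta$-approximate Lipschitz tester} receives a proximity parameter $\epsilon$, an error
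parameter $\omega$, samples from $\Pi$, and query access to $f$. It always accepts a Lipschitz
$f$. It rejects with probability at least $1-\omega$ unless $f$ is $\theta$-Lipschitz outside some
set of mass at most $\epsilon$.
\end{definition}

As in \cite{DJT12}, sampling a point or an edge and evaluating $f$ each take unit time.

\section{Testing Generalized Differential Privacy}
\label{sec:privacy}

The following reduction is Theorem~3.1 of \cite{DJT12}. We include its short proof, which works
for any connected graph of data sets in place of the hypercube. Assume oracle access to the
probabilities $\mu_o(x)$, and for now assume that they are positive.

\begin{theorem}[Privacy testing]\label{thm:priv}
Let $\liptest$ be a $\theta$-approximate Lipschitz tester. Using $|\Gamma|$ runs of $\liptest$,
one can accept every $\alpha$-differentially private $\A$ with probability $1$, and reject every
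$\A$ that is not $(\alpha\theta,0,\beta)$-GDP with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
Run $\liptest$ on each function $\lambda_o=\frac1\alpha\ln\mu_o$, with proximity $\beta/|\Gamma|$
and error $\gamma$, and accept if all runs accept. If $\A$ is $\alpha$-differentially private,
every $\lambda_o$ is Lipschitz and we accept. If every $\lambda_o$ is $\theta$-Lipschitz outside a
set $W_o$ of mass at most $\beta/|\Gamma|$, then $W=\bigcup_oW_o$ shows that $\A$ is
$(\alpha\theta,0,\beta)$-GDP. So when $\A$ is not, some $\lambda_o$ has no such set, and its run
rejects with probability at least $1-\gamma$.
\end{proof}

\section{Lipschitz Testing over the Hypercube}
\label{sec:cube}

From now on $\Pi=Ber(p_1)\times\dots\times Ber(p_d)$, with arbitrary $p_i\in[0,1]$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\omega\in(0,1]$. Algorithm~\ref{alg:test} is non-adaptive and runs in time
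$O(\frac d\epsilon\ln\frac2\omega)$. It accepts every Lipschitz $f:\T\to\R$, and it rejects with
probability at least $1-\omega$ every $f$ that is $\epsilon$-far from Lipschitz with respect to
$\Pi$.
\end{theorem}

\begin{corollary}[{\cite[Theorem 4.1 and Corollary 4.2]{DJT12}}]\label{cor:djt}
Let $\delta\in(0,1]$ and $\epsilon>d^2\delta$, and let $B$ be as in \eqref{eq:B}. There is a
non-adaptive tester with one-sided error $\omega$ for the Lipschitz property of functions
$f:\T\to\delta\mathbb{Z}$, running in time $O(B)$ on every non-constant $f$. On real-valued
functions, it accepts those that are Lipschitz, rejects with probability at least $1-\omega$ those
that are $\epsilon$-far from $(1+\delta)$-Lipschitz, and runs in time $O(B)$ whenever
$\ImD(f)\ge\delta$.
\end{corollary}

The expression $B$ vanishes with $\ImD(f)$, so it is not a literal time bound for constant or
nearly constant functions. We treat those at the end of Section~\ref{sec:tester}.

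Let $q_i(x)$ be the probability that the $i$-th bit of a sample from $\Pi$ differs from $x_i$.
Thus $q_i(x)=p_i$ if $x_i=0$, and $q_i(x)=1-p_i$ if $x_i=1$. Give the edge $\{x,y\}$ with $y=x^i$
the weight
\begin{equation}\label{eq:w}
w(x,y)=\Pi(x)\,q_i(x)=\Pi(y)\,q_i(y)=p_i(1-p_i)\,\bigl(\Pi(x)+\Pi(y)\bigr).
\end{equation}
These expressions agree because $\Pi$ is a product distribution. Theorem~\ref{thm:main} rests on
the following lemma.

\begin{lemma}[Edge inequality]\label{lem:main}
For every $f:\T\to\R$,
\[
\dist(f)\;\le\;4\sum_{\{x,y\}\in V(f)}w(x,y)\;\le\sum_{\{x,y\}\in V(f)}\bigl(\Pi(x)+\Pi(y)\bigr).
\]
\end{lemma}

We first derive the theorem and the corollary, and prove the lemma in Section~\ref{sec:proof}.

\subsection{The Tester}
\label{sec:tester}

We sample edges from the same distribution as \cite{DJT12}.

\begin{algorithm}[htb]
\caption{Edge tester}
\label{alg:test}
\begin{algorithmic}[1]
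\REQUIRE Query access to $f$, samples from $\Pi$, parameters $\epsilon$ and $\omega$
\STATE Draw $m=\lceil\frac d\epsilon\ln\frac2\omega\rceil$ independent edges $\{x,x^i\}$, each with
$x\sim\Pi$ and $i$ uniform in $\{1,\dots,d\}$
\STATE Reject if $f$ violates one of these edges, and accept otherwise
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A Lipschitz function violates no edge. Each draw produces the edge $\{x,y\}$ with probability
$(\Pi(x)+\Pi(y))/d$. If $\dist(f)\ge\epsilon$, then by Lemma~\ref{lem:main} each draw is violated
with probability at least $\epsilon/d$. The tester then accepts with probability at most
$(1-\epsilon/d)^m\le\omega/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:djt}]
A non-constant $\delta\mathbb{Z}$-valued function has $\ImD(f)\ge\delta$, and this inequality gives
$B\ge\frac d\epsilon\ln\frac2\omega$. A function that is $\epsilon$-far from $(1+\delta)$-Lipschitz
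is also $\epsilon$-far from Lipschitz. Now apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Two remarks on conventions}
For $\delta\mathbb{Z}$-valued $f$, one may prefer to measure the distance to Lipschitz functions
that are themselves $\delta\mathbb{Z}$-valued. The same bound holds. With
$L=\delta\lfloor1/\delta\rfloor$ we have $V(f/L)=V(f)$, so we apply the lemma to $f/L$ and use the
$\delta\mathbb{Z}$-valued extension $\min_{y\in S}(f(y)+L\,d_H(x,y))$.

On nearly constant functions, the tester of \cite{DJT12} still draws
$\Theta(\frac1\epsilon\ln\frac2\omega)$ initial samples. To match this, first draw
$\lceil\frac1\epsilon\ln\frac2\omega\rceil$ points, and accept at once if all of them lie in
$S=\{x:|f(x)-f(0^d)|\le\frac12\}$. As $f$ is Lipschitz on $S$, this accepts an $\epsilon$-far
function with probability at most $\omega/2$, so the total error is at most $\omega$. The edge test
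is reached only if $\ImD(f)>\frac12$, so the time is $O(B+\frac1\epsilon\ln\frac2\omega)$ for every
$f$.

\subsection{Flattening Direction and Proof of Lemma~\ref{lem:main}}
\label{sec:proof}

\begin{definition}[Flattening direction]
Let $g:\T\to\R$ be Lipschitz. An ordered pair of neighbors $(x,y)$ is \emph{tight} if
$g(x)-g(y)=1$. Define $\tau:[-1,1]\to\R$ by $\tau(1)=1$, $\tau(-1)=-1$, and $\tau=0$ in between.
The \emph{flattening direction} of $g$ is the function
\[
u(x)=\sum_{i=1}^d q_i(x)\,\tau\bigl(g(x)-g(x^i)\bigr).
\]
\end{definition}

The next claim says that subtracting a small multiple of $u$ from $g$ loosens all tight pairs at
once.

\begin{claim}\label{clm:flat}
Every tight pair $(x,y)$ satisfies $u(x)-u(y)\ge1$.
\end{claim}

\begin{proof}
Let $y=x^j$, and compare the two sums term by term. The $j$-th terms contribute $q_j(x)+q_j(y)=1$
to the difference. For $i\ne j$, the points $x^i$ and $y^i$ are neighbors, so
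$g(x^i)-g(y^i)\le1=g(x)-g(y)$. Equivalently,
\[
g(x)-g(x^i)\;\ge\;g(y)-g(y^i).
\]
Since $\tau$ is non-decreasing and $q_i(x)=q_i(y)$, the $i$-th terms contribute a non-negative
amount.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:main}}

The second inequality follows from \eqref{eq:w} and $p_i(1-p_i)\le\frac14$. We prove the first.

\paragraph{The best fit}
As $\T$ is finite, we can fix $\eta>0$ such that no pair $x,y$ has
$0<|f(x)-f(y)|-d_H(x,y)<2\eta$. Let
\[
\sigma(t)=\max\{-1,\min\{1,t/\eta\}\},\qquad \rho(t)=\int_0^t\sigma(r)\,dr .
\]
Choose a Lipschitz function $g$ that minimizes $\E[\rho(f-g)]$. The minimum is attained by
compactness: a bound on the loss bounds $g$ at a point of positive mass, and hence everywhere. Put
$s=\sigma(f-g)$, so that $|s|\le1$.

Let $W=\{x:|f(x)-g(x)|\ge\eta\}$. For $x,y\notin W$ we have $|f(x)-f(y)|<d_H(x,y)+2\eta$, so by the
choice of $\eta$ the function $f$ is Lipschitz on $\T\setminus W$. Since $s^2=1$ on $W$,
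equation~\eqref{eq:ext} gives
\begin{equation}\label{eq:one}
\dist(f)\le\Pi(W)\le\E[s^2].
\end{equation}

\paragraph{The perturbation}
Let $u$ be the flattening direction of $g$, and let $v=s/2-u$. On a tight pair,
Claim~\ref{clm:flat} and $|s|\le1$ give $v(x)-v(y)\le0$. Every other ordered pair of neighbors has
$g(x)-g(y)<1$. Therefore $g+tv$ is Lipschitz for all sufficiently small $t>0$. By the minimality of
$g$, the derivative of $\E[\rho(f-g-tv)]$ at $t=0$, which is $-\E[sv]$, is non-negative. That is,
\begin{equation}\label{eq:two}
\E[s^2]\le2\,\E[su].
\end{equation}

\paragraph{The cost of flattening}
Expand $\E[su]$ and group its terms by edges. By \eqref{eq:w},
\[
\E[su]=\sum_{(x,y)\text{ tight}}w(x,y)\,\bigl(s(x)-s(y)\bigr).
\]
Consider a tight pair whose edge is not violated by $f$. Then $f(x)-f(y)\le1=g(x)-g(y)$, so
$(f-g)(x)\le(f-g)(y)$. As $\sigma$ is non-decreasing, $s(x)-s(y)\le0$. On a violated edge we simply
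use $s(x)-s(y)\le2$. Each edge gives at most one tight pair, so
\begin{equation}\label{eq:three}
\E[su]\le2\sum_{\{x,y\}\in V(f)}w(x,y).
\end{equation}
Inequalities \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} prove the lemma. \qed

\section{Instantiating the Privacy Tester}
\label{sec:inst}

By \eqref{eq:ext} and Theorem~\ref{thm:main}, Algorithm~\ref{alg:test} is a $1$-approximate
Lipschitz tester. With Theorem~\ref{thm:priv}, it gives a privacy tester with $\theta=1$ and
running time $O(d\,|\Gamma|^2\beta^{-1}\ln\frac2\gamma)$ for every product distribution.

This tester also allows zero output probabilities. Where $\mu_o(x)=0$, define $\lambda_o(x)$ to be
a constant lying more than $1$ below all finite values of $\frac1\alpha\ln\mu_o$. An edge is then
violated exactly when one of its two probabilities exceeds $e^\alpha$ times the other. The tester
can check this without knowing the constant, and the proof of Theorem~\ref{thm:priv} is unchanged.

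The table compares Lipschitz testers for real-valued functions on the hypercube, at constant error
probability.

\begin{center}
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Reference & Distribution & $\theta$ & Queries & Analysis\\ \hline
\cite{JR11} & Uniform & $1+\delta$ & $O(d\cdot\ImD(f)/(\delta\epsilon))$ & Repair by dimensions\\ \hline
\cite{DJT12} & Product & $1+\delta$ & $O(B)$ & Asymmetric repair, rounding\\ \hline
\cite{CS13} & Uniform & $1$ & $O(d/\epsilon)$ & Alternating paths\\ \hline
\cite{CDJS15} & Product & $1$ & $O(d/\epsilon)$ & Alternating paths, blow-up\\ \hline
\textbf{This work} & Product & $1$ & $O(d/\epsilon)$ & One perturbation\\ \hline
\end{tabular}
\end{center}

Algorithm~\ref{alg:test} does not need to know the $p_i$. If they are known and
$Q=\sum_ip_i(1-p_i)$ is positive, one can instead choose coordinate $i$ with probability
$p_i(1-p_i)/Q$. Each edge is then drawn with probability $w(x,y)/Q$, and Lemma~\ref{lem:main} shows
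that $\lceil\frac{4Q}\epsilon\ln\frac2\omega\rceil$ edges suffice. This recovers the
distribution-dependent bound of \cite{CDJS15} for the hypercube.

\section{Discussion and Open Problems}
\label{sec:disc}

\paragraph{The constant:}
On the hypercube, the dimension reduction theorem of \cite{CDJS15} is the first inequality of
Lemma~\ref{lem:main} with $\min\{\Pi(x),\Pi(y)\}$ in place of $w(x,y)$. Our weight is that minimum
multiplied by $\max\{p_i,1-p_i\}$, so the shorter proof loses nothing in the constant. The case
$d=1$, $p_1=\frac12$ shows that the factor $4$ cannot be replaced by anything below $2$. We have not
determined the best factor.

\paragraph{Other domains:}
Claim~\ref{clm:flat} uses the identity $q_j(x)+q_j(y)=1$, which holds because each coordinate takes
only two values. We have not extended the argument to hypergrids. It would be interesting to find a
flattening direction that gives an equally short proof of the full theorem of \cite{CDJS15}.

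\end{document}
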